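\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{example}{Example}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\theta}{\vartheta}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\osc}{osc}

\title{Anomalous estimation rates for the reaction term\\ in semi-linear SPDEs under small diffusivity}
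\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximum-likelihood estimator for the intensity of a dissipative reaction term in a stochastic heat equation with exponentially correlated noise. The diffusivity $\nu$ tends to zero and the observation time $T$ grows like a power of $1/\nu$. For a stable linear reaction the rate is $\nu^{1/4}T^{-1/2}$. We show that for a non-linear reaction the rate is determined by the positive zero $\kappa$ of the moment Lyapunov exponent of the equation without diffusion. Up to factors $\nu^{o(1)}$, the linear rate persists if $\kappa\ge2$. If $\kappa<2$, as for an Allen--Cahn equation with sufficiently deep wells, it improves to $\max(\nu^{1/4}T^{-1/(2\kappa-2)},\nu^{1/2-\kappa/8}T^{-1/2})$. These exponents are optimal and depend on the unknown parameter. In one of the two anomalous regimes the Fisher information predicts a wrong rate. Nevertheless, a self-normalised central limit theorem holds throughout and yields confidence intervals. The proofs rest on sharp power-law tail exponents for the gradient of the solution.

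\medskip\noindent
\emph{MSC2020:} 60H15, 62F12, 37H15.\\
\emph{Keywords:} Allen--Cahn equation, maximum likelihood estimation, moment Lyapunov exponent, intermittency, two-point motion.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Overview}

The reaction term of a one-dimensional stochastic heat equation can usually not be identified from one trajectory on a bounded time interval \cite{HR}. Consistency is restored by a long observation time \cite{GM,HT} or, as Gaudlitz and Rei\ss{} \cite{GR} found, by a small diffusivity. We ask how these two effects combine. Consider the stochastic partial differential equation (SPDE)
\begin{equation}\label{eq:SPDE}
\D X_t=\nu\Delta X_t\,\D t+\theta f(X_t)\,\D t+B\,\D W_t,\quad t\in[0,T],\qquad X_0=0,
\end{equation}
on the circle $\Lambda=\R/\mathbb Z$. Here $W$ is a cylindrical Brownian motion on $L^2(\Lambda)$, and $B=\sigma_0(1-\Delta)^{-1/2}$ with $\sigma_0>0$ gives the noise a periodised exponential correlation in space. The function $f$ is known, and $\theta>0$ is to be estimated from $X$ as $\nu\to0$ and $T\to\infty$.

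For white noise, fixed $T$ and reactions of linear growth, the maximum-likelihood estimator (MLE) converges at the rate $\nu^{1/4}$ \cite[Theorem 2.3]{GR}. The same upper bound holds when $B$ commutes with $\Delta$, under a two-sided growth condition which excludes bistable reactions \cite[Proposition 2.14]{GR}. For a stable linear reaction the two gains multiply to $\nu^{1/4}T^{-1/2}$, see the example in \cite[Section 2.1]{GR}. This does not depend on the commuting operator $B$, because $B^{-1}X$ then solves the white noise equation. Later work on small diffusivity treats non-parametric estimation with a vanishing noise level \cite{G}, discretely observed linear equations in the plane \cite{TKU}, and information bounds for linear equations under measurement noise \cite{PR}. The rates found there are governed by the linear part, the noise, the observation scheme and smoothness indices. One would therefore expect the rate $\nu^{1/4}T^{-1/2}$ for every dissipative $f$.

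This expectation is wrong. With the noise in \eqref{eq:SPDE}, the formal limiting equation of \cite[Remark 2.5(iii)]{GR} is well posed, as a family of scalar diffusions indexed by $y\in\Lambda$. Let $\kappa=\kappa(\theta)\in(1,\infty]$ be the order up to which the moments of the derivative of their flow decay exponentially. We prove that, up to factors $\nu^{o(1)}$, the error of the MLE is
\begin{equation}\label{eq:rates}
\begin{cases}
\nu^{1/4}\,T^{-1/2},&\kappa\ge2,\\
\nu^{1/4}\,T^{-1/(2\kappa-2)},&\kappa<2,\quad T\le\nu^{-(\kappa-1)/4},\\
\nu^{1/2-\kappa/8}\,T^{-1/2},&\kappa<2,\quad T\ge\nu^{-(\kappa-1)/4},
\end{cases}
\end{equation}
and that no estimator has a better exponent. All three cases occur for the Allen--Cahn equation. In the second case the error decays faster than $T^{-1/2}$, although the solution forgets its past in a time polylogarithmic in $1/\nu$. In the third case the exponent of $\nu$ lies strictly between $1/4$ and $3/8$ and varies with $\theta$. The usual data-driven confidence intervals remain valid in all cases.

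The following heuristic explains \eqref{eq:rates}. The observed information is essentially $\iint|\partial_yf(X)|^2$, and the typical size of $\partial_yX$ is $\nu^{-1/4}$. While the solution stays in $\{f'>0\}$, its gradient is amplified. At a given point, amplification by a factor $G$ has probability about $G^{-\kappa}$. When it occurs, it affects a fraction $1/G$ of the circle. Such a burst therefore happens once in $G^{\kappa-1}$ units of time and carries information $\nu^{-1/2}G$. For $\kappa<2$ the largest bursts dominate. Their size is limited by the horizon, $G\le T^{1/(\kappa-1)}$, and by diffusion, $G\le\nu^{-1/4}$.

Power laws created by random amplification go back to Kesten \cite{K}. Kuramoto and Nakao \cite{KN} discovered, through simulations and a multiplicative model, that they produce parameter-dependent spatial scaling in randomly forced arrays of dynamical units; see \cite{N} for the moments and \cite{KBN} for reaction-diffusion models. Theorem \ref{thm:grad} proves a version of this picture for the SPDE \eqref{eq:SPDE}. The link between a zero of the moment Lyapunov exponent and the two-point motion of a flow is due to Baxendale and Stroock \cite{BS}, and our test function in Appendix \ref{app:lower} adapts their idea. Moment Lyapunov exponents of the scalar pitchfork equation are studied in \cite{B,BBBE}. We are not aware of earlier work in which these exponents determine an estimation rate for an SPDE.

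The Poincar\'e bound of \cite{GR} grows exponentially in $T$, and the concentration it provides is false in the second case of \eqref{eq:rates}. We use instead a local comparison of $X$ with the limiting equation. The central limit theorem (CLT) is obtained by conditioning on the noise on a spatial grid.

Subsection \ref{sub:setting} introduces the assumptions, the exponent $\kappa$ and the Allen--Cahn example. Section \ref{sec:main} states the results, and Subsection \ref{sub:steps} derives them from a sequence of lemmas. These are proved in Appendices \ref{app:A} and \ref{app:B}.

\subsection{Setting and guiding example}\label{sub:setting}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Lambda)$, and $|y-y'|$ for the distance on $\Lambda$. Then $\|B^{-1}z\|^2=\sigma_0^{-2}\int_\Lambda(z^2+(\partial_yz)^2)$. The continuous Gaussian field $\xi=BW$ has covariance
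\[
\E[\xi_t(y)\xi_s(y')]=(t\wedge s)\,\gamma(|y-y'|),\qquad
\gamma(r)=\sigma^2\,\frac{\cosh(1/2-r)}{\cosh(1/2)},\qquad
\sigma^2=\frac{\sigma_0^2}{2}\coth\frac12 .
\]
The symbols $\lesssim$ and $\sim$ denote one- and two-sided bounds up to constants for small $\nu$. In particular, $\gamma(0)-\gamma(r)\sim r$ on $[0,1/2]$. Constants $c,C>0$ may depend on the model and on fixed exponents, but not on $\nu$, $t$ or $y$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
We have $f\in C^2(\R)$, $f''$ grows at most polynomially, and $\limsup_{|x|\to\infty}f'(x)<0$. The parameter $\theta>0$ is fixed, and $T=\nu^{-b}$ for a fixed $b>0$.
\end{assumption}

Put $g=\theta f$ and $C_0=1\vee\sup g'$. Fix $c_0,R_0>0$ such that $g'(x)\le-c_0$ and $xg(x)\le-c_0x^2$ for $|x|\ge R_0$. Equation \eqref{eq:SPDE} has a unique continuous solution, and its derivative $Z=\partial_yX$ is continuous, see Appendix \ref{app:split}. The law of $X$ is invariant under rotations of $\Lambda$.

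For $y\in\Lambda$ and $|a|\le1$ let $\varphi^a_{s,t}(x)$ be the value at time $t$ of the solution to
\begin{equation}\label{eq:SDE}
\D Y_t=(g(Y_t)+a)\,\D t+\D\xi_t(y),\qquad Y_s=x .
\end{equation}
For $a=0$ this is \eqref{eq:SPDE} with $\nu=0$. Dissipativity gives $\E|\varphi^a_{s,t}(x)|^n\le C_n(1+|x|)^n$ for all $n$. Moreover,
\begin{equation}\label{eq:J}
J^a_{s,t}(x):=\partial_x\varphi^a_{s,t}(x)=e^{\int_s^tg'(\varphi^a_{s,u}(x))\,\D u},\qquad
\partial_a\varphi^a_{s,t}(x)=\int_s^tJ^a_{u,t}(\varphi^a_{s,u}(x))\,\D u .
\end{equation}

\begin{definition}
With $\inf\varnothing=\infty$, the critical exponent is
\begin{equation}\label{eq:kappa}
\kappa:=1+\inf\Big\{\frac{\int_\R(\sigma^2u'+gu)^2}{2\sigma^2\int_\R g'u^2}\;:\;u\in C_c^\infty(\R),\ \int_\R g'u^2>0\Big\}.
\end{equation}
\end{definition}

This is a variational formula for the positive zero of the moment Lyapunov exponent of \eqref{eq:SDE} with $a=0$. We use only \eqref{eq:kappa} and the following consequence.

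\begin{lemma}\label{lem:J}
We have $\kappa>1$, and $\kappa=\infty$ if and only if $f'\le0$. For $0<p<\kappa$ there are $a_0,c,C>0$ such that
\[
\sup_{x\in\R}\E[J^a_{s,t}(x)^p]\le Ce^{-c(t-s)},\qquad s\le t,\quad|a|\le a_0 .
\]
\end{lemma}

\begin{example}[Allen--Cahn equation]
Let $f(x)=m^2x-x^3$ with $m>0$. It satisfies Assumption \ref{ass}. The number $\varrho=\theta m^4/\sigma^2$ measures the depth of the wells relative to the noise.
\end{example}

\begin{lemma}\label{lem:AC}
For the Allen--Cahn equation we have $\kappa>2$ if $\varrho<1$, and
\[
1<\kappa\le1+\frac{15}{8\varrho(2\varrho-3)}<2\qquad\text{if }\varrho\ge2 .
\]
\end{lemma}

\section{Main results}\label{sec:main}

\subsection{The estimator, its rate and the CLT}

Let $\P_\theta$ be the law of $X$. Define the score and the observed Fisher information by
\[
\M_\nu=\int_0^T\langle B^{-1}f(X_t),\D W_t\rangle,\qquad
\I_\nu=\int_0^T\|B^{-1}f(X_t)\|^2\,\D t .
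\]
The latter is finite under every $\P_\theta$, $\theta>0$. Girsanov's theorem, localised at the times when the accumulated information reaches $n\in\mathbb N$, shows that these laws are equivalent, with
\begin{equation}\label{eq:LR}
\log\frac{\D\P_{\theta+h}}{\D\P_\theta}=h\M_\nu-\frac{h^2}2\I_\nu\qquad\text{under }\P_\theta .
\end{equation}
The MLE is that of \cite[Lemma 2.1]{GR}:
\[
\hat\theta_\nu=\I_\nu^{-1}\int_0^T\big\langle B^{-1}f(X_t),B^{-1}[\D X_t-\nu\Delta X_t\,\D t]\big\rangle=\theta+\frac{\M_\nu}{\I_\nu}.
\]
The observed and the expected information are described by the exponents
\[
\zeta=\frac12+b+(2-\kappa)_+\min\Big(\frac b{\kappa-1},\frac14\Big),\qquad
\bar\zeta=\frac12+b+\frac{(2-\kappa)_+}4 .
\]

\begin{theorem}\label{thm:info}
Grant Assumption \ref{ass}. As $\nu\to0$:
\begin{enumerate}[(i)]
\item $\log\I_\nu/\log(1/\nu)\to\zeta$ in probability;
\item $\log\E[\I_\nu]/\log(1/\nu)\to\bar\zeta$;
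\item $\I_\nu/\E[\I_\nu]\to1$ in probability if $\kappa>2$ or $b>(\kappa-1)/4$, whereas $\I_\nu/\E[\I_\nu]\to0$ in probability if $\kappa<2$ and $b<(\kappa-1)/4$.
\end{enumerate}
\end{theorem}

The CLT needs no case distinction.

\begin{theorem}\label{thm:CLT}
Grant Assumption \ref{ass}. Then
\[
\I_\nu^{1/2}(\hat\theta_\nu-\theta)\xrightarrow{d}N(0,1),\qquad\nu\to0 .
\]
In particular, $|\hat\theta_\nu-\theta|=\nu^{\zeta/2+o_\P(1)}$, which is \eqref{eq:rates}.
\end{theorem}

Confidence intervals follow at once, and they do not require knowledge of $\kappa$.

\begin{corollary}
Grant Assumption \ref{ass}, and let $q_{1-\alpha/2}$ be the standard normal $(1-\alpha/2)$-quantile. The interval with end points $\hat\theta_\nu\pm q_{1-\alpha/2}\I_\nu^{-1/2}$ has asymptotic coverage $1-\alpha$ and length $\nu^{\zeta/2+o_\P(1)}$.
\end{corollary}

\begin{remark}~
\begin{enumerate}[(i)]
\item If $\kappa<2$ and $b<(\kappa-1)/4$, then $\E[\I_\nu]^{1/2}|\hat\theta_\nu-\theta|\to\infty$ in probability. The deterministic normalisation of \cite[Theorem 2.3]{GR} does not carry over to this regime.
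\item We identify exponents only. The factors $\nu^{o(1)}$, and the limit law of a rescaled $\I_\nu$ in the regime of (i), remain open.
\end{enumerate}
\end{remark}

\begin{example}[continued]
Let $b\ge1/4$. The rate is then $T^{-1/2}\nu^{\max(1/4,\,1/2-\kappa/8)+o(1)}$. By Lemma \ref{lem:AC}, the exponent of $\nu$ equals $1/4$ for $\theta<\sigma^2/m^4$, exceeds $1/4$ for $\theta\ge2\sigma^2/m^4$, and tends to $3/8$ as $\theta\to\infty$. The reaction with $\theta=m=3$ is simulated under white noise in \cite[Section 2.3]{GR}. Under our noise with $\sigma=1$ it has $\kappa<1+2\cdot10^{-5}$, so the exponent exceeds $0.3749$.
\end{example}

\subsection{Optimality}

\begin{proposition}
Grant Assumption \ref{ass}. For $\eps>0$ and $h_\nu=\nu^{\zeta/2+\eps}$ we have
\[
\liminf_{\nu\to0}\ \inf_{\tilde\theta}\ \max_{\theta'\in\{\theta,\theta+h_\nu\}}\P_{\theta'}\big(|\tilde\theta-\theta'|\ge h_\nu/2\big)\ge\frac12,
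\]
where the infimum runs over all estimators. If $\kappa>2$ or $b>(\kappa-1)/4$, then local asymptotic normality holds at $\theta$ with the normalisation $\E[\I_\nu]^{-1/2}$, and $\E[\I_\nu]^{1/2}(\hat\theta_\nu-\theta)\xrightarrow{d}N(0,1)$.
\end{proposition}

\begin{proof}
By Theorems \ref{thm:info}(i) and \ref{thm:CLT}, the right-hand side of \eqref{eq:LR} with $h=h_\nu$ tends to zero in $\P_\theta$-probability. By Scheff\'e's lemma the total variation distance between $\P_\theta$ and $\P_{\theta+h_\nu}$ tends to zero, which gives the first claim. The second follows from \eqref{eq:LR} and Theorems \ref{thm:info}(iii) and \ref{thm:CLT}.
\end{proof}

\subsection{Intermittency of the gradient}

The transition at $\kappa=2$ is the case $p=2$ of the following result.

\begin{theorem}\label{thm:grad}
Grant Assumption \ref{ass} and let $\kappa<\infty$. For $0<\beta<1/4$ and $p\ge1$ we have, uniformly in $t\in[T/2,T]$ and $y\in\Lambda$,
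\[
\P\big(|\partial_yX_t(y)|>\nu^{-1/4-\beta}\big)=\nu^{\beta\kappa+o(1)},\qquad
\E|\partial_yX_t(y)|^p=\nu^{-p/4-(p-\kappa)_+/4+o(1)} .
\]
\end{theorem}

\subsection{Major steps in the proofs}\label{sub:steps}

We write $u\preceq v$, or $v\succeq u$, if for every $\eps>0$ we have $u\le\nu^{-\eps}v$ for small $\nu$. For random $U$ we write $U\preceq_\P v$ if $\P(U>\nu^{-\eps}v)\to0$ for every $\eps>0$. A quantity is $O(\nu^\infty)$ if it is $O(\nu^n)$ for all $n$. An event is \emph{overwhelming} if its complement has probability $O(\nu^\infty)$. Unless stated otherwise, bounds are uniform in $t\in[0,T]$ and $y\in\Lambda$. Put
\[
\ell=\nu^{1/2},\qquad L=\log(1/\nu),\qquad\tau=\lceil L^{m_0}\rceil,
\]
with a large constant $m_0$ fixed in Appendix \ref{app:split}. The information has the density
\[
Q_t(y)=\sigma_0^{-2}\big(f(X_t(y))^2+f'(X_t(y))^2Z_t(y)^2\big),\qquad
\I_\nu=\int_0^T\!\!\int_\Lambda Q_t(y)\,\D y\,\D t .
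\]

\subsubsection{Comparison with the limiting equation}

Let $r=r(\nu)\in[\ell,\ell^{1/2}]$ be a spatial scale. On this scale, diffusion and the spatial variation of the noise act like an additional drift of size at most $\eta=\tau^3r^{1/2}$. The response of \eqref{eq:SDE} at $y$ to such a drift is measured by the amplification factor
\[
N^r_t(y)=1+\frac{\varphi^\eta_{s,t}(0)-\varphi^{-\eta}_{s,t}(0)}{2\eta}\ge1,\qquad s=(t-\tau)_+ .
\]
For $t\le0$ we set $N^r_t(y)=1$.

\begin{lemma}\label{lem:compare}~
\begin{enumerate}[(i)]
\item For every $n$, the $L^n(\P)$-norm of $\sup_{t,y}(|X_t(y)|+\ell|Z_t(y)|)$ is $\preceq1$. The event $\{\sup_{t,y}Q_t(y)\le\tau^4\ell^{-2}\}$ is overwhelming.
\item For each $(t,y)$, with overwhelming probability,
\begin{gather*}
|f(X_t(y+r))-f(X_t(y))|\le\tau^4r^{1/2}N^r_t(y),\\
|Z_t(y)|\le\tau^4\ell^{-1/2}N^\ell_{t-1}(y),\qquad Q_t(y)\le\tau^{10}\ell^{-1}N^\ell_{t-1}(y)^2 .
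\end{gather*}
\end{enumerate}
\end{lemma}

By (i), the exceptional events contribute $O(\nu^\infty)$ to all moments of $X$, $Z$ and $Q$, also after integration over $[0,T]\times\Lambda$. We discard them without further comment.

The three parts of the next lemma bound the probability of a burst at one point, the size of the largest burst, and the spatial extent of a burst.

\begin{lemma}\label{lem:N}~
\begin{enumerate}[(i)]
\item For $1\le p<\kappa$ we have $\E[N^r_t(y)^p]\lesssim1$. The event $\{\sup_{t,y}N^r_t(y)\le r^{-1/2}\}$ is overwhelming.
\item If $\kappa<2$, then $\sup_{t,y}N^r_t(y)\preceq_\P T^{1/(\kappa-1)}$.
\item Uniformly over $y'\ne y$ and over functionals $\Psi$ of the path $\xi_\cdot(y)$ with $1\le\Psi\le\nu^{-1}$,
\[
\E[\Psi N^r_t(y')]\preceq|y-y'|^{-1/2}\,\E[\Psi].
\]
\end{enumerate}
\end{lemma}

Part (i) implies
\begin{equation}\label{eq:trunc}
\E[(N^r_t(y)\wedge G)^p]\preceq G^{(p-\kappa)_+},\qquad p\ge1,\quad1\le G\le\nu^{-1}.
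\end{equation}
For $\kappa\le2$ we can write $N^2\le N^p(\sup N)^{2-p}$ and let $p\uparrow\kappa$, while for $\kappa>2$ we take $p=2$. Parts (i), (ii) and Markov's inequality then give, for any deterministic probability measure $\mu=\mu_\nu$ on $\Lambda$,
\begin{equation}\label{eq:quenched}
\int_0^T\!\!\int_\Lambda N^r_t(y)^2\,\mu(\D y)\,\D t\preceq_\P T\min\big(T^{1/(\kappa-1)},\ell^{-1/2}\big)^{(2-\kappa)_+}=\ell\,\nu^{-\zeta}.
\end{equation}

\subsubsection{Lower bounds}

A stationarity identity for the two-point motion of \eqref{eq:SDE} shows that bursts do occur, and that they occur where $f'$ is not small.

\begin{lemma}\label{lem:tail}
Let $\kappa<\infty$ and $G=\nu^{-\beta}$ with $0<\beta<1/4$. Uniformly in $t\in[T/2,T]$,
\[
\P\big(|f'(X_t(y))Z_t(y)|>\ell^{-1/2}G\big)\succeq G^{-\kappa}.
\]
\end{lemma}

The next bound comes from an energy balance and also covers $\kappa=\infty$.

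\begin{lemma}\label{lem:energy}
If $\kappa>2$, then $\E[\I_\nu]\succeq T\ell^{-1}$.
\end{lemma}

\subsubsection{Locality and variance}

With $s=(t-\tau^2)_+$, let $\mathcal F_{t,y}$ be generated by the increments $\xi_u(y')-\xi_s(y')$ for $s\le u\le t$ and $|y'-y|\le\tau^3\ell$.

\begin{lemma}\label{lem:local}
We have $\E\big|Q_t(y)-\E[Q_t(y)\,|\,\mathcal F_{t,y}]\big|^2=O(\nu^\infty)$.
\end{lemma}

For $1\le G\le G_*:=\tau^2\ell^{-1/2}$ introduce the truncated information
\[
\I^G_\nu=\int_0^T\!\!\int_\Lambda Q^G_t(y)\,\D y\,\D t,\qquad Q^G_t(y)=Q_t(y)\wedge\ell^{-1}G^2 .
\]
By Lemma \ref{lem:compare}(i), $\E|\I_\nu-\I^{G_*}_\nu|=O(\nu^\infty)$.

\begin{lemma}\label{lem:var}
For $1\le G\le G_*$ we have $\var(\I^G_\nu)\preceq T\ell^{-2}G^{1+(2-\kappa)_+}$.
\end{lemma}

\subsubsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:grad}]
The upper bounds follow from Lemmas \ref{lem:compare}(ii) and \ref{lem:N}(i), Markov's inequality, and \eqref{eq:trunc} with $G=\ell^{-1/2}$. All moments of $f'(X_t(y))$ are $\preceq1$. Hence Lemma \ref{lem:tail}, applied with a slightly larger $\beta$, gives the lower tail bound. Letting $\beta\downarrow0$ if $p\le\kappa$, and $\beta\uparrow1/4$ if $p>\kappa$, gives the lower moment bound.
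\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:info}]
\textbf{Step 1 (upper bounds).} Lemma \ref{lem:compare}(ii) and \eqref{eq:quenched} give $\I_\nu\preceq_\P\nu^{-\zeta}$. Using instead Lemma \ref{lem:N}(i) and \eqref{eq:trunc} with $p=2$ and $G=\ell^{-1/2}$, we get $\E[\I_\nu]\preceq\nu^{-\bar\zeta}$.

\textbf{Step 2 ($\kappa\le2$).} Let $G=\nu^{-\beta}$ with $0<\beta<1/4$. Lemmas \ref{lem:tail} and \ref{lem:var} yield
\begin{equation}\label{eq:second}
\E[\I^G_\nu]\succeq T\ell^{-1}G^{2-\kappa},\qquad
\frac{\var(\I^G_\nu)}{\E[\I^G_\nu]^2}\preceq\frac{G^{\kappa-1}}T .
\end{equation}
Letting $\beta\uparrow1/4$ proves (ii) and, by monotonicity in $G$, the first bound in \eqref{eq:second} for $G=G_*$. The second bound then holds for $G_*$ as well. For $b>(\kappa-1)/4$, Chebyshev's inequality gives $\I_\nu/\E[\I_\nu]\to1$.

For arbitrary $b>0$ take $\beta<\min(b/(\kappa-1),1/4)$. By \eqref{eq:second}, $\I_\nu\ge\I^G_\nu\ge\E[\I^G_\nu]/2$ with probability tending to one. Letting $\beta$ increase to the minimum proves (i). If $\kappa<2$ and $b<(\kappa-1)/4$, then $\zeta<\bar\zeta$, so $\I_\nu/\E[\I_\nu]\to0$.

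\textbf{Step 3 ($\kappa>2$).} Lemma \ref{lem:energy} proves (ii). Take $G=\nu^{-\beta}$ with $0<\beta<b\wedge1/4$, and $2<p<\kappa$. Then
\[
\E[\I_\nu-\I^G_\nu]\le T(\ell^{-1}G^2)^{1-p/2}\sup_{t,y}\E[Q_t(y)^{p/2}]\preceq T\ell^{-1}G^{2-p},
\]
so the left-hand side is $o(\E[\I_\nu])$. Lemma \ref{lem:var} gives $\var(\I^G_\nu)/\E[\I_\nu]^2\preceq\nu^{b-\beta}$. Hence $\I_\nu/\E[\I_\nu]\to1$, which also proves (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:CLT}]
\textbf{Step 1 (splitting the noise).} Fix $0<\delta<b\wedge1/4$. Choose an integer $n$ with $r:=1/n\sim\ell\nu^{-\delta}$, and put $y_j=jr$. Let $\Pi$ be the orthogonal projection in $L^2(\Lambda)$ onto the span of the $B\delta_{y_j}$, where $\delta_{y_j}$ is the Dirac mass. Then
\[
\mathcal G:=\sigma\big(\xi_t(y_j):t\le T,\ 1\le j\le n\big)=\sigma(\Pi W).
\]
The orthogonal complement of this span is the sum of the spaces $B^{-1}H^1_0(y_j,y_{j+1})$. These are mutually orthogonal because the norm $\|B^{-1}\cdot\|$ is local. Thus $\xi-B\Pi W$ is a sum of independent Wiener processes, each supported in one cell of the grid, and all independent of $\mathcal G$. As $\tau^3\ell\le r$, the $\sigma$-algebras $\mathcal F_{t,y}$ and $\mathcal F_{t',y'}$ are conditionally independent given $\mathcal G$ whenever $|t-t'|>\tau^2$ or $|y-y'|>3r$.

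\textbf{Step 2 (conditional concentration).} Put $\mathcal J_\nu=\E[\I^{G_*}_\nu\,|\,\mathcal G]$. For two points separated as in Step 1, the conditional covariance of $Q^{G_*}_t(y)$ and $Q^{G_*}_{t'}(y')$ is $O(\nu^\infty)$ in $L^1(\P)$, by Lemma \ref{lem:local}. For all other pairs it is at most $\tau^4\ell^{-2}\E[Q^{G_*}_t(y)\,|\,\mathcal G]$. Therefore
\[
\var(\I^{G_*}_\nu\,|\,\mathcal G)\le v_\nu\mathcal J_\nu+o_\P(1),\qquad
v_\nu:=12\,\tau^6r\ell^{-2}\preceq\nu^{-1/2-\delta}.
\]
Since $\zeta\ge1/2+b$, Theorem \ref{thm:info}(i) gives $\I^{G_*}_\nu/v_\nu\to\infty$ in probability. The conditional Markov inequality gives $\I^{G_*}_\nu=O_\P(\mathcal J_\nu)$, so $\mathcal J_\nu/v_\nu\to\infty$ too. The conditional Chebyshev inequality now shows that $\I_\nu/\mathcal J_\nu\to1$ in probability.

\textbf{Step 3 (the grid carries little information).} The vector $\Pi B^{-1}z$ depends only on the values $z(y_j)$. Replacing $z$ by its piecewise linear interpolant, we find
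\[
\|\Pi B^{-1}z\|^2\lesssim\max_jz(y_j)^2+r^{-1}\sum_j\big(z(y_{j+1})-z(y_j)\big)^2 .
\]
Lemma \ref{lem:compare} and \eqref{eq:quenched}, with $\mu$ uniform on the grid, give
\[
\I'_\nu:=\int_0^T\|\Pi B^{-1}f(X_t)\|^2\,\D t\preceq_\P n\ell\,\nu^{-\zeta}\sim\nu^{\delta-\zeta}.
\]
The martingale $\M'_\nu=\int_0^T\langle\Pi B^{-1}f(X_t),\D W_t\rangle$ satisfies $\P(|\M'_\nu|>x,\ \I'_\nu\le v)\le v/x^2$. By Theorem \ref{thm:info}(i), $\I'_\nu=o_\P(\I_\nu)$ and $\M'_\nu=o_\P(\I_\nu^{1/2})$.

\textbf{Step 4.} The difference $\M_\nu-\M'_\nu$ is a stochastic integral with respect to $(1-\Pi)W$. It remains a continuous local martingale when $\mathcal G$ is added to the filtration at time zero. In the enlarged filtration, $(\mathcal J_\nu\vee1)^{-1/2}(\M_\nu-\M'_\nu)$ is the terminal value of a continuous local martingale with quadratic variation $(\I_\nu-\I'_\nu)/(\mathcal J_\nu\vee1)\to1$. By the Dambis--Dubins--Schwarz theorem it converges in law to $N(0,1)$. Steps 2 and 3 give the same limit for $\I_\nu^{-1/2}\M_\nu$. The statement on the rate follows from Theorem \ref{thm:info}(i).
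\end{proof}

\appendix

\section{Proofs for Section \ref{sec:intro}}\label{app:A}

Put $\psi(x)=\exp(\sigma^{-2}\int_0^xg)$ and $\mathcal L=\frac{\sigma^2}2\partial_x^2+g\partial_x$. The invariant density of $\mathcal L$ is proportional to $\psi^2$, which has sub-Gaussian tails. For $p\ge1$ we have $\mathcal L+pg'=-\psi^{-1}H_p\psi$, where
\[
H_p=-\frac{\sigma^2}2\partial_x^2+\frac{g^2}{2\sigma^2}-\Big(p-\frac12\Big)g' .
\]
The potential is bounded below and tends to infinity. The quadratic form of $H_p$ on $L^2(\R)$ is the closure from $C_c^\infty(\R)$ of
\[
\mathcal E_p(u)=\frac1{2\sigma^2}\int(\sigma^2u'+gu)^2-(p-1)\int g'u^2 .
\]

\begin{proof}[Proof of Lemma \ref{lem:J}]
The operator $H_1$ is non-negative and has compact resolvent. A zero mode would solve $\sigma^2u'+gu=0$ and so be a multiple of $1/\psi\notin L^2(\R)$. Hence $\mathcal E_1(u)\ge c\int u^2$, and $\kappa\ge1+c/C_0$. The set in \eqref{eq:kappa} is empty exactly when $g'\le0$.

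Let $1\le p<\kappa$ and $a=0$. By \eqref{eq:kappa}, $\mathcal E_p\ge(1-\frac{p-1}{\kappa-1})\mathcal E_1$, so $H_p\ge c>0$. The formulas of Girsanov, It\^o and Feynman--Kac give
\[
\E[J^0_{0,t}(x)^p]=\psi(x)^{-1}(e^{-tH_p}\psi)(x).
\]
Since the potential is bounded below, $e^{-H_p}$ maps $L^2(\R)$ boundedly into $L^\infty(\R)$. Together with $J^0_{0,t}\le e^{C_0t}$ for $t\le1$, this proves the bound for $|x|\le R_0$. For $|x|>R_0$ apply the strong Markov property at the first visit to $[-R_0,R_0]$, before which $g'\le-c_0$.

Adding the drift $a$ is a Cameron--Martin shift of $\xi(y)$, whose density has $L^n(\P)$-norm $\exp((n-1)a^2t/(2\sigma^2))$. H\"older's inequality and the bound just proved, for some $p'\in(p,\kappa)$, cover small $|a|$. Jensen's inequality covers $p<1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:AC}]
Dropping the term $g^2/(2\sigma^2)$ leaves a harmonic oscillator:
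\[
H_2\ge-\tfrac{\sigma^2}2\partial_x^2+\tfrac92\theta x^2-\tfrac32\theta m^2\ge\tfrac32\big(\sigma\sqrt\theta-\theta m^2\big).
\]
This is positive for $\varrho<1$. As $g'\le C_0$, we then have $\mathcal E_p\ge0$ for some $p>2$, so $\kappa>2$.

For $\varrho\ge2$ use $u(x)=\exp(-\theta m^2x^2/(2\sigma^2))$ in \eqref{eq:kappa}, which is allowed by a cut-off argument. Here $\sigma^2u'+gu=-\theta x^3u$, and $u^2$ is proportional to a Gaussian density with variance $v=m^2/(2\varrho)$. The quotient equals
\[
\frac{15\theta^2v^3}{2\sigma^2\theta(m^2-3v)}=\frac{15}{8\varrho(2\varrho-3)}.\qedhere
\]
\end{proof}

\section{Proofs for Section \ref{sec:main}}\label{app:B}

\subsection{Splitting and comparison}\label{app:split}

Let $\bar X_t=\int_0^te^{(t-u)(\nu\Delta-1)}\,\D\xi_u$, and let $\bar X^0$ be the same integral with $\nu=0$. Expanding in Fourier modes gives
\[
\var(\bar X_t(y)-\bar X^0_t(y))\lesssim\sum_{k\in\mathbb Z}\frac{1\wedge\nu k^2}{1+k^2}\lesssim\ell,\qquad
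\var(\partial_y\bar X_t(y))\lesssim\sum_{k\in\mathbb Z}\frac1{1+\nu k^2}\lesssim\ell^{-1}.
\]
Hence the centred Gaussian fields
\[
\bar X_t(y),\qquad\bar X^0_t(y),\qquad\ell^{1/2}\partial_y\bar X_t(y),\qquad
\frac{\bar X_t(y')-\bar X^0_t(y)}{(\ell+|y-y'|)^{1/2}}
\]
have bounded variances. The same expansion shows that they are $1/4$-H\"older continuous in $L^2(\P)$, with constants polynomial in $1/\nu$. Let $S$ be the supremum of their absolute values over $t\le T$ and $y,y'\in\Lambda$. By Dudley's bound and the Borell--TIS inequality \cite{AT}, $\E[S]\lesssim L^{1/2}$ and $\P(S>\E[S]+x)\le e^{-cx^2}$. So all moments of $S$ are $\preceq1$, and $\Omega_\nu=\{S\le L\}$ is overwhelming.

The remainder $\tilde X=X-\bar X$ solves, path by path,
\begin{equation}\label{eq:PDE}
\partial_t\tilde X=\nu\Delta\tilde X+g(\tilde X+\bar X)+\bar X,\qquad\tilde X_0=0 .
\end{equation}
There is $C_1\ge1$ such that $\pm(g(\pm z+x)+x+a)<0$ for $|x|\le S$, $|a|\le1$ and $z\ge C_1(1+S)$. By the maximum principle, the unique local solution of \eqref{eq:PDE} is global and satisfies $|\tilde X|\le C_1(1+S)$. Set
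\[
M=C_1(1+L),\qquad K=1+\max_{|x|\le5M}\big(|g(x)|+|g'(x)|+|g''(x)|\big),
\]
and fix $m_0$ so that $\tau\ge KL^3$ for small $\nu$. On $\Omega_\nu$ we have $|\tilde X|\le M$. By the same sign condition, every solution of \eqref{eq:SDE} started in $[-2M,2M]$ satisfies $|Y-\bar X^0(y)|\le3M$ and $|Y|\le4M$ on $\Omega_\nu$.

\begin{lemma}\label{lem:sandwich}
Let $r\in[\ell,\ell^{1/2}]$, $\eta=\tau^3r^{1/2}$, $y\in\Lambda$ and $s\in[0,T]$. Define the barriers $Y^\pm_t=\varphi^{\pm\eta}_{s,t}(\pm2M)$ at $y$. For small $\nu$ we have on $\Omega_\nu$
\[
Y^-_t-\eta\le X_t(y')\le Y^+_t+\eta,\qquad|y'-y|\le\tau^3r,\quad s\le t\le(s+\tau+1)\wedge T .
\]
For $s=0$ this also holds with $Y^\pm_t=\varphi^{\pm\eta}_{0,t}(0)$.
\end{lemma}

\begin{proof}
Put $\rho=\tau^3r$. For $|y'-y|\le2\rho$ we have $|\bar X_t(y')-\bar X^0_t(y)|\le\eta':=2L\tau^{3/2}r^{1/2}$, and $2K\eta'\le\eta$. The function $u=Y^+-\bar X^0(y)$ solves $\dot u=g(u+\bar X^0(y))+\bar X^0(y)+\eta$. So $w=\tilde X-u$ satisfies, on this window,
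\[
\partial_tw-\nu\Delta w\le g(\tilde X+\bar X)-g(u+\bar X)+K\eta'-\eta\le Vw
\]
with a bounded function $V\le C_0$. We have $w\le0$ at time $s$, and $w\le4M$ throughout. The maximum principle gives
\[
w_t(y')\le4Me^{(C_0+1)(t-s)}\,\frac{\cosh(|y'-y|/\ell)}{\cosh(2\rho/\ell)} .
\]
For $|y'-y|\le\rho$ this is at most $8Me^{(C_0+1)(\tau+1)-\tau^3}\le\eta'$. Hence $X_t(y')\le Y^+_t+2\eta'\le Y^+_t+\eta$. The lower bound is symmetric.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
Let $\mathsf k_u$ be the heat kernel on $\R$, extend functions periodically, and put $t_1=(t-1)_+$. Then
\begin{equation}\label{eq:Duhamel}
\partial_y\tilde X_t=\mathsf k'_{\nu(t-t_1)}*\tilde X_{t_1}+\int_{t_1}^t\mathsf k'_{\nu(t-u)}*(g(X_u)+\bar X_u)\,\D u,
\end{equation}
where the first term is absent for $t\le1$. Since $\|\mathsf k'_{\nu u}\|_{L^1}\lesssim\ell^{-1}u^{-1/2}$, the field $Z$ is continuous and $\ell|Z|$ is bounded by a polynomial in $S$. On $\Omega_\nu$ we get $\ell|Z|\lesssim K+M$, and hence $Q\lesssim K^2(1+Z^2)$ is at most $\tau^4\ell^{-2}$. This proves (i).

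For (ii), start the barriers at $s=(t-\tau)_+$, from $\pm2M$ if $s>0$ and from $0$ if $s=0$. Lemma \ref{lem:J} gives $\E|Y^\pm_t-\varphi^{\pm\eta}_{s,t}(0)|\lesssim Me^{-c\tau}$. So with overwhelming probability
\begin{equation}\label{eq:width}
Y^+_t-Y^-_t\le2\eta N^r_t(y).
\end{equation}
Lemma \ref{lem:sandwich} yields $|X_t(y+r)-X_t(y)|\le4\eta N^r_t(y)$, and the first bound follows.

Now take $r=\ell$, apply \eqref{eq:width} at time $t_1$, and abbreviate $N=N^\ell_{t-1}(y)$. By Gronwall's inequality, $Y^+_u-Y^-_u\lesssim\eta N$ for $u\in[t_1,t]$. For these $u$, the oscillations of $\tilde X_u$ and of $g(X_u)+\bar X_u$ over $\{|y'-y|\le\tau^3\ell\}$ are therefore $\lesssim K\eta N$. For $u\le1$ the kernel $\mathsf k'_{\nu u}$ has integral zero, and its $L^1$-norm outside $[-\tau^3\ell,\tau^3\ell]$ is $\lesssim\ell^{-1}u^{-1/2}e^{-\tau^3}$. Thus \eqref{eq:Duhamel} gives
\[
|Z_t(y)|\lesssim\ell^{-1}K\eta N+L\ell^{-1/2}\lesssim K\tau^3\ell^{-1/2}N .
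\]
The bounds on $Z$ and $Q$ follow from $K=o(\tau)$.
\end{proof}

\subsection{The amplification factor}

\begin{proof}[Proof of Lemma \ref{lem:N}]
By \eqref{eq:J},
\begin{equation}\label{eq:Nint}
N^r_t(y)=1+\frac1{2\eta}\int_{-\eta}^\eta\int_s^tJ^a_{u,t}(\varphi^a_{s,u}(0))\,\D u\,\D a .
\end{equation}

\textbf{Part (i).} The moment bound follows from Minkowski's inequality, the Markov property at time $u$ and Lemma \ref{lem:J}. On $\Omega_\nu$ we have $N^r\le1+4M/\eta\le r^{-1/2}$.

\textbf{Part (ii).} Fix $0<q<\kappa-1$, so that $q<1$. We first treat one site and $a=0$. Writing $Y_u=\varphi^0_{0,u}(x)$, we have
\[
\partial_x\big(J^0_{0,t}(x)^q\big)=q\int_0^tg''(Y_u)\,J^0_{0,u}(x)^{1+q}\,J^0_{u,t}(Y_u)^q\,\D u .
\]
Use the Markov property at $u$, H\"older's inequality, and Lemma \ref{lem:J} with $1+q<\kappa$. The absolute value of the integrand then has mean at most $C(1+|x|)^Ce^{-ct}$. Integrating in $u$ and $x$, and decreasing $c$, we obtain
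\begin{equation}\label{eq:Lip}
\E\Big[\max_{|x|\le R}J^0_{0,t}(x)^q\Big]\le C(1+R)^Ce^{-ct},\qquad R,t\ge0 .
\end{equation}

Next we remove the restriction on $x$. For an integer $k$ and $w\in C([0,k])$, let $J^{[w]}$ be the derivative of the flow of $\D Y=g(Y)\,\D t+\D w$. Put $R_n=R_0+\osc_{[n-1,n]}w$ for $n\ge1$, and
\[
A(w)=e^{-c_0k}+\sum_{n=1}^ke^{C_0-c_0(n-1)}\max_{|x|\le R_n}J^{[w]}_{n,k}(x).
\]
An orbit that first visits $[-R_0,R_0]$ during $[n-1,n]$ has derivative at most $e^{C_0-c_0(n-1)}$ at time $n$, and it lies in $[-R_n,R_n]$ at that time. An orbit without such a visit has derivative at most $e^{-c_0k}$ at time $k$. Hence $\sup_{x\in\R}J^{[w]}_{0,k}(x)\le A(w)$.

For $w=\xi(y)$, the radius $R_n$ has all moments and is independent of $J^{[w]}_{n,k}$. So \eqref{eq:Lip} gives $\E[A(\xi(y))^q]\le Cke^{-ck}$. Fix $k$ such that this is less than one. The functional $A$ is bounded and continuous. By dominated convergence there is a constant $a_1>0$ such that
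\[
A_0:=\sup\big\{A\big((\xi_t(y')+at)_{t\le k}\big):|y'-y|\le a_1,\ |a|\le a_1\big\}
\]
satisfies $\E[A_0^q]\le1$.

Define $A_i$ in the same way from the increments of $\xi$ on $[ik,(i+1)k]$. These variables are i.i.d. For small $\nu$, at every site of the arc $\{|y'-y|\le a_1\}$, the integrand in \eqref{eq:Nint} is at most $e^{2C_0k}\prod_iA_i$, where the product runs over the blocks contained in $[u,t]$. There are $O(T\tau)$ such products, each with $q$-th moment at most one. A fixed number of arcs covers $\Lambda$. A union bound gives
\[
\P\Big(\sup_{t,y}N^r_t(y)>1+\tau G\Big)\lesssim T\tau G^{-q},\qquad G\ge1 .
\]
Let $q\uparrow\kappa-1$.

\textbf{Part (iii).} Put $d=|y-y'|$. Gaussian regression gives $\xi(y')=\sigma^{-2}\gamma(d)\xi(y)+\varsigma w$, where $w$ is a standard Brownian motion independent of $\xi(y)$ and $\varsigma^2=\sigma^2-\gamma(d)^2/\sigma^2\sim d$. Adding a drift $h$ to $w$ on $[s,t]$ leaves $\Psi$ unchanged and replaces $a$ by $a+\varsigma h$ in the flow at $y'$. Differentiating the Cameron--Martin formula at $h=0$ yields
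\[
\varsigma\,\E\big[\Psi\,\partial_a\varphi^a_{s,t}(0)\big]=\E\big[\Psi\,\varphi^a_{s,t}(0)(w_t-w_s)\big]\le C_n\tau^{1/2}\nu^{-1/n}\,\E[\Psi]
\]
for every $n\ge2$. The last step is H\"older's inequality together with $1\le\Psi\le\nu^{-1}$. Averaging over $a\in[-\eta,\eta]$ proves the claim.
\end{proof}

\subsection{Two-point motion and lower bounds}\label{app:lower}

Let $(Y,Y')$ solve \eqref{eq:SDE} with $a=0$ at the sites $y$ and $y+r$. This is a Feller process with bounded moments, so it has an invariant law by the Krylov--Bogoliubov argument. We start it from such a law, independently of $W$. Both marginals have a density proportional to $\psi^2$. Put $D=Y'-Y$ and $\varsigma^2=2(\gamma(0)-\gamma(r))\sim r$.

\begin{lemma}\label{lem:flux}
For $p>\kappa$ there are $R,c,c_2>0$ such that, whenever $z>0$ and $\varsigma/z$ are sufficiently small,
\[
\P\big(|D_t|>z,\ |Y_t|\le R,\ |g'(Y_t)|>c_2\big)\ge c\,(\varsigma/z)^p .
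\]
\end{lemma}

\begin{proof}
\textbf{Step 1 (a function of $Y$).} Fix $p_0\in(\kappa,p)$. By \eqref{eq:kappa}, $\mathcal E_{p_0}$ takes a negative value on $C_c^\infty(-R,R)$ for some $R$. Divide the Dirichlet ground state of $H_{p_0}$ on $(-R,R)$ by $\psi$. This gives $h_0\in C^2([-R,R])$, positive inside and with simple zeros at $\pm R$, such that $\mathcal Lh_0+p_0g'h_0=\lambda h_0$ for some $\lambda>0$.

Put $k=p/p_0>1$ and $h=h_0^k$, extended by zero. Then $h\in C^1(\R)$, and $h'$ is absolutely continuous with $h''\in L^1(\R)$. On $(-R,R)$, Young's inequality gives
\begin{equation}\label{eq:h}
\mathcal Lh+pg'h=k\lambda h_0^k+\tfrac{\sigma^2}2k(k-1)h_0^{k-2}(h_0')^2\ge c_1(h+|h'|)
\end{equation}
for some $c_1>0$.

\textbf{Step 2 (a function of $D$).} Let $\chi$ be smooth and non-decreasing, with $\chi(x)=x$ on $[0,2^{p/2}]$ and $\chi$ constant on $[2^p,\infty)$. Set
\[
\alpha=\frac{1\wedge(p-1)}{2C_0},\qquad\Sigma=D^2+\alpha\varsigma^2,\qquad\Phi(D)=z^p\chi\big(\Sigma^{p/2}/z^p\big).
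\]
Write $g(Y')-g(Y)=VD$ with $V\le C_0$. If $|Y|\le R$ and $|D|\le2z$, then $V=g'(Y)+O(z)$. We have $\D\langle D\rangle=\varsigma^2\,\D t$ and $\D\langle Y,D\rangle=-\frac12\varsigma^2\,\D t$. By the It\^o--Tanaka formula for $h(Y)$ and the product rule, $h(Y)\Phi(D)$ has drift
\[
\mathcal A=\Phi\,\mathcal Lh+h\big(VD\Phi'+\tfrac{\varsigma^2}2\Phi''\big)-\tfrac{\varsigma^2}2h'\Phi' .
\]
The martingale part has bounded integrands, and $\mathcal A$ is integrable because $Y$ has a bounded density. Stationarity gives $\E[\mathcal A]=0$. Note that $\mathcal A=0$ for $|Y|>R$.

\textbf{Step 3 (the sign of the drift).} Here $o(1)$ refers to $z\to0$ and $\varsigma/z\to0$. For $|D|\le z$ we have $\Phi=\Sigma^{p/2}$, and therefore
\[
D\Phi'=p\Phi-p\alpha\varsigma^2\Sigma^{p/2-1},\qquad
\Phi''\ge p(1\wedge(p-1))\Sigma^{p/2-1},\qquad
\varsigma^2|\Phi'|\lesssim\varsigma\Phi .
\]
The choice of $\alpha$ gives $VD\Phi'+\frac{\varsigma^2}2\Phi''\ge pV\Phi$. By \eqref{eq:h},
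\[
\mathcal A\ge(c_1-o(1))\,(h+|h'|)\,\Phi .
\]
For $|D|>z$ we have $\Phi\sim z^p$. The derivatives of $\Phi$ vanish for $|D|\ge2z$, and they satisfy $|D\Phi'|\lesssim\Phi$ and $\varsigma^2(|\Phi'|+|\Phi''|)=o(1)\Phi$. By \eqref{eq:h} again,
\[
\mathcal A\ge\big(c_1-C|g'(Y)|-o(1)\big)(h+|h'|)\,\Phi .
\]
Take $c_2=c_1/(4C)$, and let $F$ be the event in the statement. In all cases $\mathcal A\ge\frac{c_1}2h\Phi-C'z^p\mathbf 1_F$. Since $\Phi\ge(\alpha\varsigma^2)^{p/2}$ and $\E[h(Y)]$ is a positive constant, the claim follows from $\E[\mathcal A]=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
Choose $\delta>0$ with $\beta+2\delta<1/4$, and then $p>\kappa$ with $(\beta+\delta)p<(\beta+2\delta)\kappa$. Apply Lemma \ref{lem:flux} with
\[
r=\ell\nu^{-2\delta},\qquad z=\frac{8\theta}{c_2}\,r\ell^{-1/2}G\sim\nu^{1/4-\beta-2\delta}.
\]
Then $\varsigma/z\sim\nu^{\beta+\delta}$, so the event $F$ of that lemma has probability $\gtrsim\nu^{(\beta+\delta)p}$.

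With overwhelming probability $|Y_{t-\tau}|\le2M$. In that case $Y$ lies between the barriers of Lemma \ref{lem:sandwich}, taken at scale $\ell$ and started at $t-\tau$. By \eqref{eq:width},
\[
|X_t(y)-Y_t|\le3\tau^3\ell^{1/2}N^\ell_t(y)
\]
with overwhelming probability. Lemma \ref{lem:N}(i) gives $\P(|X_t(y)-Y_t|>z/4)\preceq\nu^{(\beta+2\delta)\kappa}$, so this probability is $o(\P(F))$. The same holds at $y+r$ with $Y'$. Hence, with probability $\gtrsim\nu^{(\beta+\delta)p}$, the event $F$ occurs and both errors are at most $z/4$.

On this event, $X_t$ starts within $z/4$ of $Y_t$ and moves by at least $z/2$ on $[y,y+r]$. Moreover, $|g'|\ge c_2/2$ on $[Y_t-z,Y_t+z]$ for small $\nu$. With $U=|f'(X_t)Z_t|$ we conclude that
\[
\frac1r\int_y^{y+r}U(y')\,\D y'\ge\frac{c_2z}{4\theta r}=2\ell^{-1/2}G .
\]
Rotation invariance and H\"older's inequality with $1<p'<\kappa$ now give
\[
\ell^{-1/2}G\,\nu^{(\beta+\delta)p}\lesssim\E\big[(U(y)-\ell^{-1/2}G)_+\big]\le\E[U(y)^{p'}]^{1/p'}\,\P\big(U(y)>\ell^{-1/2}G\big)^{1-1/p'}.
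\]
The first factor on the right is $\preceq\ell^{-1/2}$ by Lemmas \ref{lem:compare}(ii) and \ref{lem:N}(i). Therefore
\[
\P\big(U(y)>\ell^{-1/2}G\big)\succeq\nu^{((\beta+\delta)p-\beta)\,p'/(p'-1)}.
\]
Let $p\downarrow\kappa$ and $p'\uparrow\kappa$, and then $\delta\downarrow0$. The exponent tends to $\beta\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:energy}]
Fix $0<\delta<b\wedge1/4$. Let $x_t$ be the projection of $B^{-1}X_t$ onto the first $n\sim\ell^{-1}\nu^\delta$ eigenfunctions of $-\Delta$. Since $\kappa>2$, Lemmas \ref{lem:compare} and \ref{lem:N}(i) give $\E\|x_t\|^2\preceq\ell^{-1}$. It\^o's formula for $\|x_t\|^2$ and the Cauchy--Schwarz inequality yield
\[
nT\le\E\|x_T\|^2+C\nu n^2\int_0^T\E\|x_t\|^2\,\D t+2\theta\Big(\int_0^T\E\|x_t\|^2\,\D t\Big)^{1/2}\E[\I_\nu]^{1/2}.
\]
The first two terms on the right are $\preceq\nu^{b-\delta}nT$ and $\preceq\nu^\delta nT$, respectively. Hence $\E[\I_\nu]\succeq n^2T\ell\sim T\ell^{-1}\nu^{2\delta}$. Let $\delta\downarrow0$.
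\end{proof}

\subsection{Locality and variance}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Let $\xi'$ be a conditionally independent copy of $\xi$ given $\mathcal F_{t,y}$, and let $X'$, $Q'$ and $\Omega'_\nu$ belong to $\xi'$. The quantity in the lemma is at most $\E|Q_t(y)-Q'_t(y)|^2$. We work on $\Omega_\nu\cap\Omega'_\nu$ and put $s=(t-\tau^2)_+$.

\textbf{Step 1.} The increments of the two noises agree on the box $[s,t]\times\{|y'-y|\le\tau^3\ell\}$. In its interior, $w=X-X'$ solves
\[
\partial_uw=\nu\Delta w+Vw,\qquad V=\int_0^1g'(X'+\lambda w)\,\D\lambda .
\]
The solution is classical there, because $Vw$ is H\"older continuous. Let $\bar V_u\in[-K,C_0]$ be the maximum of $V$ over the window at time $u$. We have $|w|\le4M$, and $w_s=0$ if $s=0$. The maximum principle gives
\begin{equation}\label{eq:w}
|w_u(y')|\le4M\,\mathbf 1_{\{s>0\}}\,e^{\int_s^u\bar V}+4Me^{(C_0+1)(u-s)}\,\frac{\cosh(|y'-y|/\ell)}{\cosh(\tau^3)} .
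\end{equation}
For $|y'-y|\le\ell$ the second term is $O(\nu^\infty)$.

\textbf{Step 2.} Suppose $s>0$, and split $[s,t]$ into $\tau$ blocks of length $\tau$. At the start of each block, start the barriers of Lemma \ref{lem:sandwich} at scale $\ell$ from $\pm2M$. They are the same for $X$ and $X'$. So the integral of $\bar V$ over the $i$-th block is at most $\Gamma_i\wedge C_0\tau$, where
\[
\Gamma_i=\int g'(Y^+_u)\,\D u+K\int(Y^+_u-Y^-_u+\eta)\,\D u
\]
and both integrals run over that block. The $\Gamma_i$ are i.i.d. By Lemma \ref{lem:J} with $p=1$, the first term exceeds $-c\tau/2$ with probability at most $Ce^{-c\tau/2}$. By \eqref{eq:J} and Lemma \ref{lem:J}, the second term is non-negative with mean $\lesssim K(M+\tau\eta)=o(\tau)$. Hence $\eps_\nu:=\P(\Gamma_i>-c\tau/4)\to0$.

For fixed $\alpha>0$, the probability that more than $\alpha\tau$ blocks have $\Gamma_i>-c\tau/4$ is at most $2^\tau\eps_\nu^{\alpha\tau}=O(\nu^\infty)$. Choosing $\alpha$ small, we get $\int_s^t\bar V\le-c\tau^2/8$ with overwhelming probability. Then $\int_s^u\bar V\le K-c\tau^2/8$ for $u\in[t-1,t]$.

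\textbf{Step 3.} By \eqref{eq:w}, with overwhelming probability $w=O(\nu^\infty)$ on $[t-1,t]\times\{|y'-y|\le\ell\}$, where $w$ is extended by zero to negative times. The interior gradient estimate for the heat equation with bounded source gives $|\partial_yw_t(y)|\lesssim K\ell^{-1}\sup|w|$, with the supremum over this set. Thus $Q_t(y)-Q'_t(y)=O(\nu^\infty)$ with overwhelming probability, and Lemma \ref{lem:compare}(i) completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:var}]
Put $I_t=\int_\Lambda Q^G_t(y)\,\D y$. For $|t-t'|>\tau^2$ the $\sigma$-algebras $\mathcal F_{t,y}$ and $\mathcal F_{t',y'}$ are independent. By Lemma \ref{lem:local}, the covariance of $I_t$ and $I_{t'}$ is then $O(\nu^\infty)$. Therefore
\[
\var(\I^G_\nu)\le2\tau^2\int_0^T\E[I_t^2]\,\D t+O(\nu^\infty).
\]
Write $N=N^\ell_{t-1}$. We apply Lemma \ref{lem:compare}(ii), then Lemma \ref{lem:N}(iii) with $\Psi=(N(y)\wedge G)^2$, and finally \eqref{eq:trunc}:
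\begin{align*}
\E[I_t^2]&\preceq\ell^{-2}\iint\E\big[(N(y)\wedge G)^2\,G\,N(y')\big]\,\D y\,\D y'\\
&\preceq\ell^{-2}G^{1+(2-\kappa)_+}\iint|y-y'|^{-1/2}\,\D y\,\D y' .
\end{align*}
The last integral is finite.
\end{proof}

\end{document}
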